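# Sharp minimax hazard rate estimation on intervals chosen after seeing left truncated and right censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** The sharp minimax theory of hazard rate estimation under left truncation and right censoring (LTRC) fixes the interval of estimation in advance. In practice the interval is chosen after the data have been examined. We find the exact risk under the least favorable such choice. The hazard belongs to a local Sobolev class of order $\alpha$ on a unit range where the probability of being at risk is positive and Lipschitz. The lifetime is independent of the truncating and censoring variables, which may depend on each other. For intervals much longer than $(\ln n/n)^{1/(2\alpha)}$, the sharp constant is a function of one index $\lambda$, which compares the logarithm of the number of candidate intervals with the effective number of Fourier coefficients. The classical constant holds up to a positive threshold in $\lambda$ when smoothness is known, and up to a strictly smaller positive threshold when the estimator must adapt. Beyond the thresholds two new constants appear, and their ratio tends to four. One data-driven estimator attains the adaptive constant on all these intervals simultaneously.

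**Keywords** Adaptation · Interval of estimation · MISE · Selection · Sharp minimax · Survival analysis

## 1 Introduction

Let $X^*$ be a continuous lifetime with density $f$ and survivor function $G$. We wish to estimate its hazard rate $h=f/G$ from an LTRC sample of size $n$. The quality of an estimate $\hat h$ on an interval $I$ is measured by
$$\|\hat h-h\|_I^2:=\int_I(\hat h(x)-h(x))^2\,dx .$$

We begin with what is known for a fixed $I$. Building on Pinsker (1980), Efromovich (2016) found the sharp constant of the mean integrated squared error (MISE) for direct data. Efromovich and Chu (2018) found it for LTRC data and proposed a blockwise estimator that attains it. They stressed that little is known about choosing $I$. Their own examples show how the choice is made: estimates on several intervals are compared, and conclusions are drawn on subintervals suggested by the estimates. A theorem for a fixed interval does not cover this practice. Later work treats conditional hazards (Efromovich 2024), bandwidth selection for associated kernels (Breuil and Kaakaï 2025) and streaming data (Musta and Patilea 2026).

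The Gaussian literature describes two extremes. Under global squared error, the sharp constant can be attained without knowing the smoothness (Efromovich and Pinsker 1984). Under pointwise and supremum losses, adaptation has a price (Lepski 1990; Brown and Low 1996), which Tsybakov (1998) studied at the level of constants for Sobolev classes. The work closest to ours is Cai and Low (2005). They connected the pointwise and global problems through the risk on a prespecified shrinking interval and found the optimal adaptive rates. To the best of our knowledge, sharp constants for a selected interval are not known even for Gaussian white noise.

Three questions therefore remain. Does the constant of Efromovich and Chu survive when the interval is chosen from the data? If it does not, what replaces it? Can one estimator be sharp on all intervals at once? We answer them for subintervals of a range where the probability of being at risk is positive, provided that their length is of larger order than $(\ln n/n)^{1/(2\alpha)}$, the bandwidth of the supremum norm problem.

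Section 2 describes the model. In Sect. 3, Theorem 1 gives the minimax risk for known smoothness, Theorem 2 gives a larger lower bound for adaptive estimators, and Theorem 3 presents an estimator that attains the latter. Section 4 draws conclusions about the choice of an interval. Proofs are in Sect. 5.

## 2 The LTRC model

Let $T^*$ and $Z^*$ be the truncating and censoring variables. A hidden triplet $(T^*,X^*,Z^*)$ produces the observation
$$(T,Y,\Delta)=(T^*,\min(X^*,Z^*),1\{X^*\le Z^*\})$$
only if $T^*\le\min(X^*,Z^*)$. Sampling stops after $n$ observations. Set
$$R(x):=\sum_{l=1}^n1\{T_l<x\le Y_l\},\qquad g_h(x):=\mathbb P_h(T<x\le Y).$$

We choose the origin and the unit of time so that all candidate intervals lie in $[0,1]$. Lifetimes may then begin to the left of zero. Let $\varphi_0=1$, $\varphi_j(x)=\sqrt2\cos(\pi jx)$ and $\theta_j(q)=\int_0^1q\varphi_j$. For an integer $\alpha\ge1$, a constant $Q>0$ and an anchor hazard $h_0$, we use the local Sobolev class of Efromovich and Chu (2018),
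$$\mathcal S:=\Big\{h_0+q:\ q=0\text{ off }[0,1],\ \sum_j(\pi j)^{2\alpha}\theta_j^2(q)\le Q,\ \sup|q|\le 1/\ln n\Big\}. \tag{1}$$

**Assumption 1** The lifetime $X^*$ is independent of the pair $(T^*,Z^*)$. The functions $h_0$ and $g_0:=g_{h_0}$ are positive and Lipschitz on $[0,1]$, and $\sum_jj^{2\alpha+\beta}\theta_j^2(h_0)<\infty$ for some $\beta>0$.

The variables $T^*$ and $Z^*$ may be dependent. Direct, censored and truncated data are special cases. Set $d(x):=h_0(x)/g_0(x)$. The coefficient of difficulty of an interval is $d_I:=|I|^{-1}\int_Id$. Since $g_h(x)$ is proportional to $G(x)\mathbb P(T^*<x\le Z^*)$, the functions $g_h$, $h\in\mathcal S$, are uniformly Lipschitz and $g_h/g_0=1+O(1/\ln n)$.

## 3 Asymptotic theory

Following Efromovich and Chu, we call a statistician who knows $(\alpha,Q,h_0)$ and the law of $(T^*,Z^*)$ the dealer. We add one move to their game between the dealer and nature: the interval is named after the estimate has been computed.

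Two numbers describe an interval,
$$J_I:=\Big[\frac{nQ(|I|/\pi)^{2\alpha}}{d_I}\Big]^{1/(2\alpha+1)},\qquad \lambda_I:=\frac{2\ln(1/|I|)}{J_I}. \tag{2}$$
The first is the effective number of Fourier coefficients on $I$. In this notation the sharp MISE for a fixed interval is $P_\alpha d_IJ_I/n$, where
$$P_\alpha:=(2\alpha+1)^{1/(2\alpha+1)}\big(\alpha/(\alpha+1)\big)^{2\alpha/(2\alpha+1)}.$$

For $w\ge0$ and $0\le r\le1$, put
$$v(w):=\frac w{1+w},\quad \mu(w):=\frac{w^2}{1+w},\quad\kappa(w):=w-\ln(1+w),$$
$$F_r(w):=v(w)+(1-r)\mu(w)=rv(w)+(1-r)w .$$
Taking the supremum over nonnegative functions $w(u)$, define
$$\Gamma(r,\lambda):=\sup\Big\{\int_0^\infty F_r(w)\,du:\ \int_0^\infty u^{2\alpha}w\,du\le1,\ \int_0^\infty\kappa(w)\,du\le\lambda\Big\}. \tag{3}$$
The dealer's constant and the adaptive constant are
$$\Psi_D(\lambda):=\max\Big\{P_\alpha,\ \sup_{0\le r\le1}r\Gamma(r,\lambda)\Big\},\qquad \Psi_A(\lambda):=\max\{P_\alpha,\Gamma(0,\lambda)\}. \tag{4}$$

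**Proposition 1** *Both functions are continuous and nondecreasing. There are $0<\lambda_A<\lambda_D<\infty$, depending only on $\alpha$, such that $\Psi_A(\lambda)=P_\alpha$ if and only if $\lambda\le\lambda_A$, and $\Psi_D(\lambda)=P_\alpha$ if and only if $\lambda\le\lambda_D$. As $\lambda\to\infty$, $\Psi_A(\lambda)\sim\lambda$ and $\Psi_D(\lambda)\sim\lambda/4$.*

For $\bullet\in\{D,A\}$, set
$$\rho_\bullet(I):=\Psi_\bullet(\lambda_I)\frac{d_IJ_I}n,\qquad \mathcal R_\bullet(\check h,h,\ell):=\mathbb E_h\sup_{I\subset[0,1],\,|I|=\ell}\frac{\|\check h-h\|_I^2}{\rho_\bullet(I)} .$$
For each $h$, a maximizing interval is a function of the data. Hence $\sup_h\mathcal R_\bullet$ is the largest normalized risk over all hazards and all rules that select an interval of length $\ell$.

### 3.1 Sharp lower bounds

**Theorem 1** *Let Assumption 1 hold, and let $\ell_n\le1$ satisfy*
$$n\ell_n^{2\alpha}/\ln n\to\infty. \tag{5}$$
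*Then, with the infimum taken over all dealer's estimators,*
$$\inf_{\check h}\sup_{h\in\mathcal S}\mathcal R_D(\check h,h,\ell_n)\to1 .$$

An adaptive estimator should be more accurate when the hazard is smoother. The next theorem asks this at one hazard only.

**Theorem 2** *Let Assumption 1 and (5) hold. If a dealer's estimator satisfies*
$$\mathcal R_A(\check h,h_0,\ell_n)\to0, \tag{6}$$
*then $\liminf_n\sup_{h\in\mathcal S}\mathcal R_A(\check h,h,\ell_n)\ge1$.*

Several comments are in order.

(i) In (3), $w(u)$ is the signal-to-noise ratio at frequency $u$. The first constraint is the Sobolev constraint. The second says that a perturbation placed in one of $1/\ell$ intervals cannot be detected. Thus $\Gamma(0,\lambda)$ is the largest energy that nature can hide. It is a large deviation counterpart of the extremal problem of Ermakov (1990) in signal detection.

(ii) An estimator satisfying (6) must miss a hidden perturbation. The dealer can keep a fraction $r$ of its estimate, at the cost of an error on intervals where there is only noise. This accounts for the difference between the two constants.

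(iii) Condition (6) matters only when $\lambda_I$ does not tend to zero. Along sequences where $\lambda_I$ stays away from zero, it holds for every estimator with
$$\mathbb E_{h_0}\sup|\check h-h_0|^2=O\big((\ln n/n)^{1-1/(2\alpha')}\big)$$
for some $\alpha'>\alpha$. This is the supremum norm rate of a smoother Sobolev class.

### 3.2 Sharp data-driven estimation

We start from the Fourier coefficient estimates of Efromovich and Chu,
$$\hat\theta_j:=\sum_{l=1}^n\Delta_l\varphi_j(Y_l)1\{Y_l\in[0,1]\}/R(Y_l),$$
and rotate them so that they are localized in time as well as in frequency. For large $n$, set
$$m:=\lceil\sqrt{\ln n}\rceil,\qquad\gamma:=1/\ln\ln n,\qquad\Lambda:=\ln^{12}n .$$
Frequency bands are defined by $a_1:=\lceil e^{\sqrt{\ln n}}\rceil$, $p_k:=m\lceil\gamma a_k/m\rceil$ and $a_{k+1}:=a_k+p_k$.

Fix a nonnegative $\psi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,-1]$ and satisfies $\psi^2(t)+\psi^2(-t)=1$. For $k\ge1$ and $0\le i<p_k$, put $x_{ki}:=(i+\frac12)/p_k$ and
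$$b_k(j):=\psi\Big(\frac{j-a_k+\frac12}{\gamma a_k/4}\Big)\psi\Big(\frac{a_{k+1}-\frac12-j}{\gamma a_{k+1}/4}\Big),$$
$$u_{ki}(j):=(2/p_k)^{1/2}b_k(j)\cos\big(\pi x_{ki}(j-a_k+\tfrac12)\big).$$
Then set
$$e_{ki}:=\sum_ju_{ki}(j)\varphi_j,\qquad\hat\theta_{ki}:=\sum_ju_{ki}(j)\hat\theta_j .$$

The vectors $u_{ki}$ belong to a discrete local cosine basis (Coifman and Meyer 1991; Mallat 2009, Sect. 8.4). They are orthonormal, and every sequence orthogonal to all of them vanishes for $j\ge2a_1$. Let $\Pi_0$ be the projection onto the orthogonal complement of $\{e_{ki}\}$ in $L_2[0,1]$.

Divide band $k$ into blocks $B$ of $m$ consecutive indices $i$. These correspond to a partition of $[0,1]$ into cells $C_B$ of length $m/p_k$, with midpoints $x_B$. Write $a_B:=a_k$ and $\hat\theta_B:=(\hat\theta_{ki})_{i\in B}$. For $a_B\le n^{2/3}$, define
$$\hat d_B:=\frac n{|C_B|}\sum_l\frac{\Delta_l1\{Y_l\in C_B\}}{R^2(Y_l)},\qquad s_B:=\frac{n|\hat\theta_B|^2}{m\hat d_B},$$
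with $s_B:=0$ if $\hat d_B=0$. The shrinkage factor and the score of the block are
$$c_B:=\Big(1-\frac{1+\gamma}{s_B}\Big)_+,\qquad S_B:=m\,\kappa(s_B-1)1\{s_B>1+\gamma\}.$$

The neighborhood $\mathcal N(B)$ consists of the blocks $B'$ with $a_{B'}\le n^{2/3}$, $\Lambda^{-1}\le a_{B'}/a_B\le\Lambda$ and $|x_{B'}-x_B|\le\Lambda/a_B$. A block is *retained* if $a_B\le n^{2/3}$ and
$$\sum_{B'\in\mathcal N(B)}S_{B'}>2\ln a_B+4\gamma\ln n . \tag{7}$$
The estimator is
$$\hat h:=\Pi_0\sum_{j<2a_1}\hat\theta_j\varphi_j+\sum_{B\text{ retained}}c_B\sum_{i\in B}\hat\theta_{ki}e_{ki}. \tag{8}$$
It does not use $\alpha$, $Q$, $h_0$, the LTRC mechanism or the interval $I$.

**Theorem 3** *Under Assumption 1,*
$$\sup_{h\in\mathcal S}\mathbb E_h\sup_{I\subset[0,1],\ |I|\ge n^{-1/(2\alpha)}}\frac{\|\hat h-h\|_I^2}{\rho_A(I)}\le1+o(1). \tag{9}$$
*For $h=h_0$ the expectation in (9) tends to zero. Hence $\hat h$ satisfies (6) and attains the bound of Theorem 2 for every sequence satisfying (5).*

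The factor $c_B$ is the blockwise shrinkage of Efromovich and Pinsker (1984). Using neighboring coefficients to decide about a block is an idea of Cai and Silverman (2001), and Cai and Low (2005) also pool across frequencies. The logarithmic threshold is of the kind used by Dümbgen and Spokoiny (2001). What yields the exact constant is that (7) adds large deviation scores of small blocks over a much larger neighborhood.

## 4 Choosing an interval of estimation

Theorem 3 allows the statistician to compute one curve and choose the interval afterwards. For any rule $\hat I$ with $|\hat I|\ge n^{-1/(2\alpha)}$,
$$\sup_{h\in\mathcal S}\mathbb E_h\{\|\hat h-h\|_{\hat I}^2/\rho_A(\hat I)\}\le1+o(1).$$
Under (5), the sharp risks are as follows.

| Interval | Dealer | Adaptive estimator |
|---|---|---|
| $\lambda_I\le\lambda_A$ | $P_\alpha d_IJ_I/n$ | $P_\alpha d_IJ_I/n$ |
| $\lambda_A<\lambda_I\le\lambda_D$ | $P_\alpha d_IJ_I/n$ | $\Gamma(0,\lambda_I)d_IJ_I/n$ |
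| $\lambda_I>\lambda_D$ | $\sup_rr\Gamma(r,\lambda_I)\,d_IJ_I/n$ | $\Gamma(0,\lambda_I)d_IJ_I/n$ |
| $\lambda_I\to\infty$ | $d_I\ln n/(4\alpha n)$ | $d_I\ln n/(\alpha n)$ |

A fixed positive value of $\lambda_I$ corresponds to the length
$$|I|\sim\pi\Big(\frac{d_I}{nQ}\Big)^{1/(2\alpha)}\Big(\frac{\ln n}{\alpha\lambda_I}\Big)^{1+1/(2\alpha)}. \tag{10}$$
With $\lambda_I=\lambda_A$, this is the shortest length at which selection and adaptation are both free. Truncation and censoring affect it through $d_I^{1/(2\alpha)}$.

The adaptive constant is easy to compute. Pointwise maximization of $w-(u/U)^{2\alpha}w-\kappa(w)/t$ shows that $\Gamma(0,\lambda)$ is attained when
$$v(w(u))=t\,(1-(u/U)^{2\alpha})_+,$$
where $t\in(0,1)$ and $U$ turn both constraints in (3) into equalities. For $\alpha=1$ and $t=\sin^2\phi$, integration gives
$$U^{-3}=\frac{1-\phi\cot\phi}{\sin^2\phi}-\frac13,\qquad\Gamma(0,\lambda)=U\Big(\frac{2\phi}{\sin2\phi}-1\Big),\qquad\lambda=U\Big(\frac{2\phi}{\sin2\phi}+2\phi\cot\phi-3\Big).$$
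Solving $\Gamma(0,\lambda)=P_1$ yields $\lambda_A\approx0.16$.

These conclusions are asymptotic, and the parameters of (8) are not tuned for small samples. The lower bounds concern the least favorable selection rule, so a particular rule may cost less. We do not treat regions where $g_0$ vanishes, and we do not claim sharpness when (5) fails.

## 5 Proofs

Constants $c,C$ and all $o(\cdot)$ terms are uniform over $h\in\mathcal S$ and over the intervals considered. The symbol $\mathcal L$ denotes a quantity bounded by a fixed power of $\ln n$. A sequence is *negligible* if it is $o(\ln^{-b}n)$ for every $b$.

### 5.1 The constants

*Proof of Proposition 1* For every $c$,
$$v(w)\le c^2+(1-c)^2w . \tag{11}$$
Taking $c=(1-(u/U)^\alpha)_+$, with equality at $w=((U/u)^\alpha-1)_+$, gives Pinsker's identity
$$P_\alpha=\min_U\Big\{\int_0^\infty(1-(u/U)^\alpha)_+^2du+U^{-2\alpha}\Big\}=\sup\Big\{\int v(w):\int u^{2\alpha}w\le1\Big\}. \tag{12}$$
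We also use the elementary inequalities
$$\kappa\le\mu\le2\kappa,\qquad w\le\varepsilon+C_\varepsilon\kappa(w),\qquad F_r\le(1-r+\varepsilon)\kappa+C_\varepsilon v . \tag{13}$$
The second one on $(0,U)$, together with $\int_U^\infty w\le U^{-2\alpha}$, shows that for every $\varepsilon>0$
$$\Gamma(0,\delta)\le\varepsilon+C_\varepsilon\delta . \tag{14}$$
Next,
$$\Gamma(r,\lambda)+(1-r)\delta\le\Gamma(r,\lambda+\delta)\le\Gamma(r,\lambda)+\Gamma(0,\delta). \tag{15}$$
The right inequality holds because $\Gamma(r,\cdot)$ is concave, vanishes at zero and is at most $\Gamma(0,\cdot)$. For the left one, replace a feasible $w$ by $\delta/\varepsilon$ on $(0,\varepsilon)$, divide the result by $1+\delta\varepsilon^{2\alpha}$, and let $\varepsilon\to0$.

Relations (14) and (15) give continuity and positive thresholds. By (12), (13) and (15), $\Gamma(r,\lambda)/\lambda\to1-r$ uniformly in $r$. This gives the asymptotics and shows that the thresholds are finite.

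It remains to check that $\sup_rr\Gamma(r,\lambda)<\Gamma(0,\lambda)$ for $\lambda>0$. We have $r\int F_r(w)=r\int w-r^2\int\mu(w)$. If $\int w\ge\Gamma(0,\lambda)/2$, then $\int\mu(w)\ge\int\kappa(w)$ is bounded away from zero by (14). The strict inequality follows, and hence $\lambda_A<\lambda_D$. □

### 5.2 Auxiliary results

Write $d_B:=d(x_B)$, and let $\theta_B$ be the vector of coefficients $\int he_{ki}$, $i\in B$. Set
$$\vartheta_B:=(n/d_B)^{1/2}\theta_B,\qquad y_B:=(n/d_B)^{1/2}\hat\theta_B,\qquad w_B:=|\vartheta_B|^2/m .$$

**Lemma 1** *For every $b>0$ and $x\in[0,1]$,*
$$|e_{ki}(x)|\le C_b\sqrt{p_k}\,(1+p_k|x-x_{ki}|)^{-b}. \tag{16}$$
*Furthermore,*
$$\sum_B(\pi a_B)^{2\alpha}d_B|\vartheta_B|^2\le(1+o(1))nQ . \tag{17}$$

*Proof* The bell $b_k$ has support of length $O(p_k)$, and its derivative of order $s$ is $O(p_k^{-s})$. Summation by parts gives
$$\Big|\sum_jb_k(j)e^{\mathrm i\pi jz}\Big|\le C_bp_k(1+p_k\operatorname{dist}(z,2\mathbb Z))^{-b}.$$
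Apply this with $z=x\pm x_{ki}$ and note that $\operatorname{dist}(x+x_{ki},2\mathbb Z)\ge|x-x_{ki}|$. This proves (16).

Bands with index at least $k$ involve only $j\ge(1-\gamma)a_k$. Hence
$$\sum_{a_B\ge a_k}|\theta_B|^2\le\sum_{j\ge(1-\gamma)a_k}\theta_j^2(h). \tag{18}$$
By Abel summation, the left side of (17) is at most $n(1-\gamma)^{-2\alpha}\sum_{j\ge a_1/2}(\pi j)^{2\alpha}\theta_j^2(h)$. The anchor's contribution to this sum vanishes because $a_1\to\infty$. □

**Lemma 2** *On an extended probability space there is a centered Gaussian vector $(Z_B)_{a_B\le n^{2/3}}$ whose covariance has all eigenvalues $1+O(1/\ln n)$, such that with probability $1-O(n^{-10})$:*

*(a) $\max_B|y_B-\vartheta_B-Z_B|$ is bounded by a negligible sequence, and all coordinates of the $Z_B$ are $O(\sqrt{\ln n})$;*

*(b) $\hat d_B/d_B=1+O(1/\ln n)$ for all these blocks;*

*(c) $|\hat\theta_j-\theta_j(h)|\le n^{-1/2}\ln n$ for $j<2a_1$.*

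*Proof* Write $g=g_h$. Let $N(x)$ count the uncensored observations in $[0,x]$, and set $F(x)=\int_0^xgh$. Then $M(x)=N(x)-\int_0^xRh$ is a martingale (Andersen et al. 1993). The process $R/n$ is a difference of two empirical distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\sup|R-ng|\le\sqrt n\ln n \tag{19}$$
with probability $1-O(n^{-10})$. On this event, for $e=e_{ki}$,
$$\sqrt n\Big(\hat\theta_{ki}-\int he\Big)=\sqrt n\int e\Big(\frac1R-\frac1{ng}\Big)dM-\frac1{\sqrt n}\int\frac{eh}g(R-ng)\,dx+\frac1{\sqrt n}\int\frac eg\,d(N-nF).$$

A martingale with jumps at most $b$ and predictable variation at most $\sigma^2$ exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2\sigma^2+2bz)\}$ (van de Geer 1995, Lemma 2.1). Insert the predictable indicator of $\{|R(x)-ng(x)|\le\sqrt n\ln n\}$ in the first term. Its variation is then $O(\ln^2n/n)$ and its jumps are $O(n^{-2/3}\ln n)$. So this term is at most $n^{-1/4}$ for all $k,i$, with the required probability. The same inequality gives (c).

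The second term is at most $C\|e\|_1\ln n\le Cp_1^{-1/2}\ln n$, which is negligible.

For the third term we use Komlós et al. (1975). There is a Wiener process $W$ such that, with probability $1-O(n^{-10})$,
$$\sup\big|n^{-1/2}(N-nF)-W(F)+FW(1)\big|\le Cn^{-1/2}\ln n .$$
Bernstein's inequality for trigonometric polynomials gives $\|e'\|_1\le Ca_k\|e\|_1\le n^{1/3+o(1)}$. After integration by parts, the approximation error is therefore negligible. So is $W(1)\int eh$ when $|W(1)|\le\ln n$. We take $Z_{ki}:=d_B^{-1/2}\int(e_{ki}/g)\,dW(F)$.

For any coefficient vector $z$,
$$\operatorname{Var}\sum z_{ki}Z_{ki}=(1+O(1/\ln n))\Big\|\sum z_{ki}e_{ki}\sqrt{d/d_B}\Big\|^2 .$$
By (16) and the Lipschitz property of $d$,
$$\big|e_{ki}(x)(\sqrt{d(x)/d_B}-1)\big|\le C(m/p_k)\sqrt{p_k}\,(1+p_k|x-x_{ki}|)^{-2}.$$
By the Cauchy–Schwarz inequality, removing the factors $\sqrt{d/d_B}$ changes the norm by at most $C|z|\sum_km/p_k$, a negligible multiple of $|z|$. This proves the assertion about the covariance, and (a) follows.

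Finally, $N(C_B)$ is binomial with mean at least $cn^{1/3}$. Its concentration and (19) give (b). □

The eigenvalue bound and $m/\ln n\to0$ have a useful consequence. The joint density of any $t$ of the vectors $Z_B$ is at most $2^t$ times the density of independent $N(0,(1+C/\ln n)\mathrm{Id}_m)$ vectors $Z_B'$. Thus, for nonnegative functions $f_B$ and any set of blocks,
$$\mathbb E\prod_Bf_B(Z_B)\le\prod_B2\,\mathbb Ef_B(Z_B'). \tag{20}$$

Call a block *typical* if
$$\big||Z_B|^2-m\big|\le\gamma^2m\quad\text{and}\quad|\langle Z_B,\vartheta_B\rangle|\le\gamma^2\sqrt m\,|\vartheta_B| .$$
By (20), any $t$ given blocks are all atypical with probability at most $\pi_n^t$, where $\pi_n=Ce^{-c\gamma^4m}$ is negligible.

Call a block *quiet* if $\sum_{B'\in\mathcal N(B)}|\vartheta_{B'}|^2\le\ln^{-2}n$. A neighborhood contains at most $\mathcal L$ blocks, and a block lies in at most $\mathcal L$ neighborhoods. By (17),
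$$\#\{B\text{ not quiet}:\ a_B\ge a\}\le\mathcal Lna^{-2\alpha}. \tag{21}$$
Let $E_0$ be the event of Lemma 2, and let $N_q$ be the number of retained quiet blocks.

**Lemma 3** *The sequence $\mathbb E N_q1_{E_0}$ is negligible.*

*Proof* Let $B$ be quiet and $B'\in\mathcal N(B)$. On $E_0$,
$$\sqrt{s_{B'}}\le(1+C/\ln n)|Z_{B'}|/\sqrt m+C/\ln n .$$
This bounds $S_{B'}$ by a function of $Z_{B'}$. Evaluate that function at $Z'_{B'}$, and let $\chi^2_m$ be the standardized squared norm of $Z'_{B'}$. Since $\kappa(tw)\ge t^2\kappa(w)$ for $t\le1$, the resulting bound for $(1-\gamma)S_{B'}/2$ is at most
$$(1-\gamma/2)X1\{X\ge c\gamma^2m\},\qquad X:=\tfrac m2\,\kappa\big((\chi_m^2/m-1)_+\big).$$
Chernoff's inequality gives $\mathbb P(X>x)\le e^{-x}$. Therefore
$$\mathbb Ee^{(1-\gamma/2)X}1\{X\ge c\gamma^2m\}\le(2/\gamma)e^{-c\gamma^3m/2}.$$
Expanding the product over $\mathcal N(B)$ and using (20), we get
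$$\mathbb E\,1_{E_0}\exp\Big\{\frac{1-\gamma}2\sum_{\mathcal N(B)}S_{B'}\Big\}\le\big(1+(4/\gamma)e^{-c\gamma^3m/2}\big)^{\mathcal L}\le2 .$$
As $a_B\le n^{2/3}$, Markov's inequality shows that (7) and $E_0$ hold together with probability at most $2a_B^{-1}n^{-\gamma}$. The sum over all blocks is $O(n^{-\gamma}\ln n)$. □

**Lemma 4** *On $E_0$, a typical block satisfies, for all $0\le r\le1$,*
$$|rc_By_B-\vartheta_B|^2\le(1+C\gamma)\,m\,[v(w_B)+(1-r)^2\mu(w_B)], \tag{22}$$
$$|c_By_B|^2\le(1+C\gamma)m\mu(w_B),\qquad m\kappa(w_B)\le(1+C\gamma)S_B+2\gamma m\,v(w_B). \tag{23}$$

*Proof* Write $w=w_B$ and $v=v(w)$. Both $|y_B|^2/m$ and $s_B$ equal $(1+w)(1+O(\gamma^2))$. Hence
$$0\le v-c_B\le C\gamma/(1+w).$$
For $0\le c\le1$, typicality gives
$$m^{-1}|cy_B-\vartheta_B|^2=(1+O(\gamma^2))[c^2+(1-c)^2w]=(1+O(\gamma^2))[v+(1+w)(v-c)^2].$$
Now $v-rc_B=(1-r)v+r(v-c_B)$ and $(1+w)v^2=\mu(w)$. This proves (22) and the first part of (23). If $w\ge2\gamma$, then $s_B-1=w(1+O(\gamma))>\gamma$. If $w<2\gamma$, then $\kappa(w)\le2\gamma v$. The second part of (23) follows. □

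### 5.3 Proof of Theorem 3 and of the upper bound in Theorem 1

Consider an interval $I$ of length $\ell\ge1/\omega$, where $\omega:=n^{1/(2\alpha)}$. Put
$$\nu:=(n/\ell)^{1/(2\alpha+1)},\qquad K:=\ell\nu=n\nu^{-2\alpha}\ge1,\qquad L:=\ln(1/\ell).$$
Then $J_I\asymp K$, and both $n\rho_A(I)$ and $n\rho_D(I)$ are of order $K+L$.

Call $I$ *long* if $K\ge\ln^4n$, and *short* otherwise. For a short interval, $\ell\le\omega^{-1}\ln^6n$ and $L\sim\ln\omega$. The *main bands* of $I$ are those with
$$a_k\le\nu\Lambda'\quad(I\text{ long}),\qquad\qquad\omega\ln^{-10}n\le a_k\le\omega\quad(I\text{ short}).$$
Here $\Lambda'\ge\Lambda$ is a power of $\ln n$, so large that the right side of (21) at $a=\nu\Lambda'$ is $o(K/\ln^2n)$.

Let $\mathcal B(I)$ consist of the blocks in the main bands whose cell meets $I$ or is adjacent to a cell that does. It has at most $p_k\ell+4m$ coordinates in band $k$. The number of main bands is $O(\gamma^{-1}\ln n)$ for a long interval and $O(\gamma^{-2})$ for a short one. In both cases, this number times $m$ is $o(K+L)$.

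*Step 1: two deterministic bounds.* First,
$$\sum_{B\in\mathcal B(I)}d_Bm\,v(w_B)\le P_\alpha d_IJ_I+o(K+L). \tag{24}$$
To see this, apply (11) in band $k$ with $c=(1-(a_k\ell/(UJ_I))^\alpha)_+$. The sum of $md_B$ over this band is $p_k\ell d_I+O(m)$. So the terms with $c^2$ contribute at most
$$d_IJ_I\int(1-(u/U)^\alpha)_+^2du+o(K+L).$$
By (2) and (17), the other terms contribute at most $(1+o(1))d_IJ_IU^{-2\alpha}$. Now use (12).

Second, let $I$ be short. Let $\mathcal C$ be a set of blocks in its main bands, at distance $o(1)$ from $I$, with at most $p_k\ell+4m$ coordinates in band $k$. Then, uniformly in $r$,
$$\sum_{\mathcal C}m\kappa(w_B)\le2L+o(K+L)\quad\Longrightarrow\quad\sum_{\mathcal C}mF_r(w_B)\le J_I\Gamma(r,\lambda_I)+o(K+L). \tag{25}$$

To prove it, give each block mass $m$. In band $k$, split the total mass into a principal part of mass $p_k\ell$, padded with zero values if necessary, and a remainder of mass at most $4m$. On $[a_k\ell/J_I,a_{k+1}\ell/J_I)$ let $w(u)$ be the average of $w_B$ over the principal part. Then $\int u^{2\alpha}w\le1+o(1)$ by (17).

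Let $J_I\lambda'$ and $J_I\lambda''$ be the weighted sums of $\kappa(w_B)$ over the principal parts and the remainders. Since $F_r$ is concave and $\kappa$ is convex, the principal parts contribute at most $(1+o(1))J_I\Gamma(r,\lambda')$. By (13), the remainders contribute at most $(1-r)J_I\lambda''+o(K+L)$. Now (14) and (15) give (25).

*Step 2: the dealer's estimator.* If $\ell_n$ is long, then $\rho_D=\rho_A$ for large $n$, and the dealer uses $\hat h$. If $\ell_n$ is short, put, for $|I|=\ell_n$,
$$r(I):=\min\Big\{1,\Big[J_I\Psi_D(\lambda_I)\Big/\sum_{B\in\mathcal B(I)}|c_By_B|^2\Big]^{1/2}\Big\}.$$
For each block in the main bands that is not retained, the dealer replaces the zero estimate by $r_Bc_B\hat\theta_B$, where
$$r_B:=\inf\{r(I):|I|=\ell_n,\ B\in\mathcal B(I)\}.$$

We analyze both estimators together. Let $\delta_B$ be the error in block $B$, multiplied by $(n/d_B)^{1/2}$.

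*Step 3: good events and a crude bound.* A given set of $N$ blocks contains at least $t\ge e^2N\pi_n$ atypical ones with probability at most $(eN\pi_n/t)^t\le e^{-t}$. There are at most $n^2$ different sets $\mathcal B(I)$, and each has at most $\mathcal LK$ blocks. We may therefore add to $E_0$, keeping its probability $1-O(n^{-10})$, the requirement
$$\#\{B\in\mathcal B(I)\text{ atypical}\}=o(K/\ln^2n)\quad\text{for every long }I. \tag{26}$$

Let $E\subset E_0$ be the event on which, in addition, $N_q=0$ and all blocks in the neighborhoods of nonquiet blocks with $a_B\ge\omega\ln^{-10}n$ are typical. By (21), the last requirement concerns at most $\mathcal L$ blocks. Together with Lemma 3, this shows that $\mathbb P(E_0\setminus E)$ is negligible.

Consider $a_B\le n^{2/3}$ on $E_0$. If $B$ is retained, then $|(1-c_B)y_B|^2\le2m$. If it is not, then $S_B\le2\ln n$, so $|y_B|^2\le C\ln n$. In either case each coordinate of $\delta_B$ is $O(\sqrt{\ln n})$, and
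$$|\delta_B|^2\le\ln^2n . \tag{27}$$
By (16) and $\sum_{a_k\le a}\sqrt{p_k}\le C\sqrt{a/\gamma}$, the bands with $a_k\le a$ produce a pointwise squared error of at most
$$C\,a\ln n/(\gamma n). \tag{28}$$
If only blocks at least one cell away from the point are included, (28) gains a factor $C_bm^{-b}$ for every $b$.

The blocks with $a_B>\nu\Lambda'$ satisfy, by (17), (21) and (27),
$$\sum_{a_B>\nu\Lambda'}|\delta_B|^2\le o(K)+N_q\ln^2n . \tag{29}$$
By Lemma 2(c), the $\Pi_0$ component has pointwise squared error $n^{-1+o(1)}$. Its integral over $I$ is $o(K/n)$.

It follows that on $E_0$ the supremum of the normalized loss is at most $\mathcal L(1+N_q)$. Its expectation over $E_0\setminus E$ tends to zero. The normalized loss is always $O(n^4)$, because $|\hat\theta_j|\le\sqrt2\,n$. So the complement of $E_0$ also contributes $o(1)$. It remains to bound the loss on $E$.

*Step 4: localization.* On $E$, all components outside $\mathcal B(I)$ together have squared norm $o(K+L)/n$ on $I$. For the distant blocks in the main bands, this follows from the remark after (28). For the high bands of a long interval it follows from (29).

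For a short interval, the low bands contribute $o(1/n)$ by (28). A block with $a_B>\omega$ is either estimated by zero or is typical. Hence $|\delta_B|^2\le2|\vartheta_B|^2$ by (22), and these blocks contribute $O(1/n)$.

By orthonormality and the triangle inequality, it suffices to bound $\sum_{\mathcal B(I)}d_B|\delta_B|^2$.

*Step 5: long intervals.* Atypical blocks contribute $o(K)$ by (26) and (27). In view of (22) and (24), we need only show that $\sum m\mu(w_B)=o(K)$, where the sum is over the typical blocks of $\mathcal B(I)$ that are not retained.

For $a_B>\nu/\gamma$, this follows from (17). For $a_k\le\nu/\gamma$, cover the relevant midpoints in band $k$ by $\ell a_k/\Lambda+C$ segments of length $\Lambda/a_k$. The nonretained blocks in one segment all lie in the neighborhood of any one of them, so their scores add up to at most $2\ln n$. The total score is at most
$$C\ln n\,\big[K/(\gamma^2\Lambda)+\gamma^{-1}\ln n\big]=o(K).$$
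The claim follows from $\mu\le2\kappa$ and (23). Thus $\|\hat h-h\|_I^2\le(1+o(1))P_\alpha d_IJ_I/n$.

*Step 6: short intervals.* Now $d_B\sim d_I$ on $\mathcal B(I)$. Call an interval $I'$ of the same length *linked* to $I$ if $\mathcal B(I')$ meets $\mathcal B(I)$. Cells in the main bands are shorter than $\omega^{-1}\ln^{11}n$. Hence, for linked intervals, $\mathcal B(I)\cup\mathcal B(I')$ lies in the neighborhood of each of its members. There are three cases.

(a) *All blocks of $\mathcal B(I)$ are quiet.* None is retained, and $\sum|\vartheta_B|^2\le1$. For $\hat h$ we get $\sum|\delta_B|^2\le1$. For the dealer, $r_B\le r(I)$ gives $\sum|\delta_B|^2\le(1+o(1))J_I\Psi_D(\lambda_I)$.

In the other two cases some block of $\mathcal B(I)$ is not quiet. Then all blocks of $\mathcal B(I')$ are typical for every linked $I'$, including $I$ itself.

(b) *All blocks of $\mathcal B(I)$ are retained.* For both estimators, (22) and (24) give $\sum|\delta_B|^2\le P_\alpha J_I+o(K+L)$.

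(c) *Some block of $\mathcal B(I)$ is not retained.* Its threshold in (7) is $2L(1+o(1))$. By (23) and (24), for every linked $I'$,
$$\sum_{\mathcal B(I)\cup\mathcal B(I')}m\kappa(w_B)\le2L+o(K+L). \tag{30}$$
For $\hat h$, relations (22) and (25) with $r=0$ give
$$\sum_{\mathcal B(I)}|\delta_B|^2\le(1+C\gamma)\sum_{\mathcal B(I)}mw_B\le J_I\Gamma(0,\lambda_I)+o(K+L).$$
This completes the proof of (9).

For the dealer, put $\varrho:=J_I\Psi_D(\lambda_I)$ and $V:=\sum_{\mathcal B(I)}m\,v(w_B)$. Let $I'$ be a linked interval that maximizes $M^*:=\sum_{\mathcal B(I')}m\mu(w_B)$, and set $r:=\min\{1,\sqrt{\varrho/M^*}\}$. By (30), $M^*=O(K+L)$. By (23), $r_B\ge(1-o(1))r$ for the nonretained blocks of $\mathcal B(I)$. Therefore (22) gives
$$\sum_{\mathcal B(I)}|\delta_B|^2\le V+(1-r)^2M^*+o(K+L).$$
If $r=1$, this is at most $\varrho+o(K+L)$ by (24).

Suppose that $r<1$, so that $r^2M^*=\varrho$. In each band, take from $\mathcal B(I)\cup\mathcal B(I')$ the blocks with the largest $w_B$, as many as the larger of the two sets has in that band. Call the resulting set $\mathcal C$. Since $v$ and $\mu$ are both increasing, (25) and (30) yield
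$$V+(1-r)M^*\le\sum_{\mathcal C}mF_r(w_B)\le J_I\Gamma(r,\lambda_I)+o(K+L)\le\varrho/r+o(K+L).$$
Subtracting $r(1-r)M^*=(1/r-1)\varrho$ gives $V+(1-r)^2M^*\le\varrho+o(K+L)$. This proves the upper bound in Theorem 1.

*Step 7: the anchor.* Let $h=h_0$. By Assumption 1 and (18), all blocks with $a_B\ge\omega\ln^{-10}n$ are quiet. Every short interval falls under case (a), so its normalized loss is $o(1)$. For long intervals, Step 5 applies with an arbitrarily small constant in place of $Q$. Theorem 3 is proved. □

### 5.4 Proof of the lower bounds in Theorems 1 and 2

Write $\ell=\ell_n$, $L=\ln(1/\ell)$, $I_1=[0,\ell]$ and $J=J_{I_1}$. By (5), $J\to\infty$. Passing to a subsequence, assume that $\lambda_{I_1}\to\lambda\in[0,\infty]$.

*Step 1: reduction to a Poisson process.* All perturbations used below satisfy, uniformly,
$$\sup|q|\le1/\ln n,\qquad n\sup_x\Big|\int_0^xq\Big|^2\to0,\qquad\|q\|^2\le C(J+L)/n . \tag{31}$$

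Under $h=h_0+q$, the pair $(T^*,Z^*)$ of a sampled subject has density proportional to $G(t)1\{t\le z\}$ with respect to its hidden law. By (31), the joint law of the $n$ pairs is within $o(1)$ in total variation of their law under $h_0$. Given the pairs, the lifetimes are independent and have hazard $h$ after entry.

Suppose that we observe a Poisson process on $[0,1]$ with intensity $\bar gh$, where $\bar g:=n(1+\ln^{-1/2}n)g_0$. Generate the pairs under $h_0$, and generate failures outside $[0,1]$ with the known hazard $h_0$. At each Poisson point $x$, with probability $R(x)/\bar g(x)$, let a uniformly chosen subject at risk fail. This gives the correct hazard as long as $R\le\bar g$, which holds with probability tending to one by (19).

Thus the LTRC sample is, up to $o(1)$ in total variation, a randomization of the Poisson process. On each interval used below, project $\check h-h_0$ onto the $L_2$ ball in (31). This does not increase its distance from zero or from any of the perturbations, and it makes the normalized losses bounded. So it suffices to work in the Poisson model.

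*Step 2: a prior on one interval.* We use independent perturbations on small cells, as in Golubev and Nussbaum (1990).

Choose orthonormal trigonometric polynomials $f_1,f_2,\dots$ of period one with the following properties. Each has zero mean and vanishes at zero together with its first $\alpha-1$ derivatives, and $f_j$ has degree at most $\lceil(j+\alpha)/2\rceil$. A dimension count shows that this is possible, and
$$\|f_j^{(\alpha)}\|\le(\pi(j+\alpha+1))^\alpha . \tag{32}$$

Let $w\ge0$ be continuous and compactly supported, with $\int u^{2\alpha}w<1$. Fix a large constant $H$, and divide an interval $I$ of length $\ell$ into $\lfloor J_I/H\rfloor$ equal cells. On a cell with midpoint $x$, put
$$q=(d(x)/n)^{1/2}\sum_j\zeta_j\tilde f_j .$$
Here $\tilde f_j$ is $f_j$ rescaled to the cell with unit norm. The $\zeta_j$ are $N(0,w(j/H))$ variables conditioned on $|\zeta_j|\le H'$, independent over indices and cells.

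This prior satisfies (31). Its realizations vanish to order $\alpha$ at the ends of the cells, so $\sum(\pi j)^{2\alpha}\theta_j^2(q)=\|q^{(\alpha)}\|^2$. By (2) and (32), the mean of this quantity is at most
$$(1+o(1))\,QH^{-1}\sum_jw(j/H)\big((j+\alpha+1)/H\big)^{2\alpha}.$$
The limit is smaller than $Q$ for large $H$. By the law of large numbers over the cells, $h_0+q\in\mathcal S$ with prior probability tending to one. The exceptional set does not matter because the losses are bounded.

In one cell, $\zeta$ has fixed dimension and lies in a compact set. We have $\sup|q|\to0$ and $\int\bar gq^2/h_0\to|\zeta|^2$. If $\mathcal P$ denotes the Poisson process, the likelihood ratio with respect to $h_0$ satisfies
$$\ln\mathrm{LR}(\zeta)=\int\ln(1+q/h_0)\,d\mathcal P-\int\bar gq=\langle\zeta,\xi_n\rangle-|\zeta|^2/2+o_P(1),$$
where $\xi_n$ is asymptotically standard normal. Moreover, $\mathbb E_{h_0}\mathrm{LR}^2=\exp\int\bar gq^2/h_0$ is bounded.

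Hence the prior means of $\mathrm{LR}(\zeta)$ and $\zeta\,\mathrm{LR}(\zeta)$ converge jointly in law to their counterparts in the Gaussian shift model, and they are bounded in $L_2$. The Bayes risk for $\zeta$ and the Kullback–Leibler divergence of the mixture from the null law therefore converge to their Gaussian values. This holds along every sequence of cells, and so uniformly. As $H'\to\infty$, the Gaussian values tend to $\sum_jv(w(j/H))$ and $\frac12\sum_j\kappa(w(j/H))$.

Let $\mathbb Q$ be the joint law of $q$ and the data, and let $\mathsf Z$ be the likelihood ratio of the mixture. Given $\varepsilon>0$, choose $H$ and then $H'$ large. Summing over the cells gives, for large $n$,
$$\mathbb E_{\mathbb Q}\|q\|^2\ge\frac{d_IJ_I}n\Big(\int w-\varepsilon\Big),\qquad\inf_{\check q}\mathbb E_{\mathbb Q}\|\check q-q\|_I^2\ge\frac{d_IJ_I}n\Big(\int v(w)-\varepsilon\Big), \tag{33}$$
$$\mathbb Q\Big(\ln\mathsf Z\le\frac{J_I}2\Big(\int\kappa(w)+\varepsilon\Big)\Big)\to1 . \tag{34}$$
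Relation (34) follows from Chebyshev's inequality. Indeed, $\ln\mathsf Z$ is a sum of independent terms whose second moments are bounded, because $z\ln^2z\le C(1+z^2)$.

Truncation and smoothing show that the suprema in (3), for $\lambda>0$, and in (12) are approached by such functions $w$ with strict inequalities in the constraints. In particular, (33) shows that for either normalization
$$\sup_{h\in\mathcal S}\mathcal R_\bullet(\check h,h,\ell)\ge P_\alpha/\Psi_\bullet(\lambda_{I_1})-o(1). \tag{35}$$
This settles the case $\lambda=0$.

*Step 3: hiding the perturbation.* Let $\lambda>0$. Then $\ell\le\mathcal Ln^{-1/(2\alpha)}$. Take $N=\lfloor1/(\ell\ln n)\rfloor$ consecutive intervals $I_1,\dots,I_N$ of length $\ell$. We have $\ln N\sim L$, and $d\sim d(0)$ on their union. We define a law $\mathbb Q_i$ that perturbs only $I_i$.

If $\lambda<\infty$, use the prior of Step 2 with $\int\kappa(w)<\lambda$.

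If $\lambda=\infty$, let $q$ be the nonrandom multiple of $f_1$, rescaled to $I_i$, with $n\|q\|^2=2(1-\varepsilon)d(0)L$. It satisfies (31), and $\|q^{(\alpha)}\|^2\le CL/(n\ell^{2\alpha})\to0$ by (5). Under $\mathbb Q_i$, the log-likelihood ratio has mean $(1-\varepsilon+o(1))L$ and variance $O(L)$.

In both cases there is $\delta>0$ such that $\max_i\mathbb Q_i(\mathsf Z_i>N^{1-\delta})\to0$. Under $h_0$ the $\mathsf Z_i$ are independent. We apply the truncated second moment method (see Ingster and Suslina 2003). With $\mathsf Z_i':=\mathsf Z_i1\{\mathsf Z_i\le N^{1-\delta}\}$,
$$\max_i\mathbb E_{h_0}(\mathsf Z_i-\mathsf Z_i')\to0,\qquad\operatorname{Var}_{h_0}\Big(N^{-1}\sum_i\mathsf Z_i'\Big)\le N^{-\delta}.$$
Thus $N^{-1}\sum_i\mathsf Z_i\to1$ in $L_1$. In other words, the law of the data under $N^{-1}\sum_i\mathbb Q_i$ approaches the law under $h_0$ in total variation.

*Step 4: comparison of two risks.* Let $\check q_i$ be the projected restriction of $\check h-h_0$ to $I_i$, and write $\rho=\rho_\bullet(I_1)$. The variable $\max_i\|\check q_i\|^2/\rho$ is bounded, so Step 3 gives
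$$N^{-1}\sum_i\mathbb E_{\mathbb Q_i}\|\check q_i\|^2\le\rho\,[\mathcal R_\bullet(\check h,h_0,\ell)+o(1)].$$
For $0<r<1$ we have the identity
$$\|\check q_i-q\|^2+(r^{-1}-1)\|\check q_i\|^2=r\|r^{-1}\check q_i-q\|^2+(1-r)\|q\|^2 .$$
Take expectations under $\mathbb Q_i$ and average over $i$.

If $\lambda<\infty$, then by (33) the right side is at least $(1-o(1))(d(0)J/n)(\int F_r(w)-\varepsilon)$. If $\lambda=\infty$, it is at least $2(1-r)(1-\varepsilon)d(0)L/n$, and $2(1-r)L\sim J\Gamma(r,\lambda_{I_1})$. Optimizing over $w$ and letting $\varepsilon\to0$, we obtain in both cases, for each fixed $r$,
$$\sup_{h\in\mathcal S}\mathcal R_\bullet(\check h,h,\ell)+(r^{-1}-1)\mathcal R_\bullet(\check h,h_0,\ell)\ge\frac{\Gamma(r,\lambda_{I_1})}{\Psi_\bullet(\lambda_{I_1})}-o(1). \tag{36}$$

Since $h_0\in\mathcal S$, the left side of (36) is at most $r^{-1}\sup_h\mathcal R_\bullet$. Maximizing over $r$ and using (35) proves the lower bound of Theorem 1.

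Under (6), the second term on the left of (36) vanishes. Since $\Gamma(r,\cdot)\ge(1-r)\Gamma(0,\cdot)$, letting $r\to0$ and using (35) proves Theorem 2. □
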